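# Curvature Selection of Singular Mean-Field Equilibria by Kullback–Leibler Mirror-Prox

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which equilibrium of a monotone static mean field game is selected by entropic methods when every equilibrium has infinite relative entropy. Limits of Kullback–Leibler Mirror-Prox obey an inequality between the spatial Hessians of the equilibrium costs, in which neither the initialization nor the stepsize appears. For two classes of games we prove that the ergodic averages converge to the same equilibrium from every smooth positive initial density. We also give a nondegenerate trigonometric game in which the averages do not converge. By contrast, KL-type Tikhonov regularization converges as soon as one equilibrium is nondegenerate, and its limit solves a symmetric zero-sum game on the equilibrium set. The two methods agree for symmetric pair interactions and can disagree otherwise.

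## 1 Introduction

Mean field games [13, 16] describe large populations of interacting agents. In the static version, an agent picks a state $x$ in a compact set $\Omega\subset\mathbb R^d$ and pays $J(\mu,x)$, where $\mu\in\mathcal P(\Omega)$ is the population distribution. An equilibrium is a measure $\mu$ carried by the minimizers of $J(\mu,\cdot)$. The game is Lasry–Lions monotone if
$$\langle J(\mu,\cdot)-J(\eta,\cdot),\mu-\eta\rangle\ge0\qquad\forall\mu,\eta\in\mathcal P(\Omega).$$

Bayraktar, Ekren, Vy, and Zhang [1] compute equilibria of such games with an entropic form of Nemirovski's Mirror-Prox method [19]:
$$\nu_k\propto e^{-\lambda J(\mu_k,\cdot)}\mu_k,\qquad \mu_{k+1}\propto e^{-\lambda J(\nu_k,\cdot)}\mu_k,\qquad \bar\nu_K:=\frac1K\sum_{k<K}\nu_k.\tag{1.1}$$
They identify limit points of the averages as equilibria, and leave open how the method chooses among several. To force a choice, they add a vanishing penalty $\varepsilon D_{\rm KL}(\cdot\|\rho)$. This selects the equilibrium of least relative entropy, provided that the least value is finite [1, Theorem 5.1].

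The proviso is restrictive when $\rho$ has a density. The minimizers of a nonconstant analytic function on a connected domain form a null set, so for such costs every equilibrium has infinite relative entropy. *Which equilibrium is selected then?*

Laplace's method suggests replacing $\rho$ by a measure on the minimizers, weighted by a Hessian determinant, and minimizing entropy relative to that measure. This is correct for symmetric pair interactions. In general it fails for both methods, because the Hessian varies from one equilibrium to another. After $k$ steps, the population occupies a layer of width about $k^{-1/2}$ around the minimizers. That layer perturbs the cost by a term of order $1/k$, and these terms are not summable.

**Contributions.** The first contribution is a selection law for (1.1). Let $H_\eta$ be the Hessian of $J(\eta,\cdot)$. Theorem 3.1 shows that a limit $\mu$ must satisfy
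$$\int\operatorname{tr}\big(H_\mu^{-1}H_\eta\big)\,d\mu\le d-\dim\eta\qquad\text{for every equilibrium }\eta,$$
where $\dim\eta$ is the information dimension. No nondegeneracy is assumed. Theorem 3.2 gives two conditions under which the averages converge to the solution of this inequality from every smooth positive initial density. On a finite state space, by contrast, a fully mixed equilibrium is always a fixed point of the iteration.

The second contribution identifies the Tikhonov limit when relative entropy is infinite (Theorem 4.1). It covers nonlinear, nonpotential costs and holds under a sharp mesh condition. Theorem 4.2 shows that (1.1) has the same limit for symmetric pair interactions.

The third contribution is a trigonometric game on an interval for which the Tikhonov path converges while $\bar\nu_K$ accumulates at six different Dirac equilibria (Theorem 5.1).

The results on (1.1) concern the mesh-free iteration, which is the fixed-horizon limit of the discretized one [1, Proposition 3.1]. Equilibria on the boundary of $\Omega$ are not treated.

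### 1.1 Related Work

**Zero-temperature selection.** Hwang [14] found the limit of Gibbs measures for a fixed energy with nondegenerate manifolds of minima. Cominetti and San Martín [6] treated the entropic penalty in linear programming, and Constantin and Zlatoš [7] studied selection for symmetric interaction energies. Recent work on optimal transport selects among singular plans by entropy with a Laplace-type correction [2, 20, 21]. The closest of these is Nenna, Pass, Pegon, and Tocquec [20], where the normal Hessian appears. Each of these problems minimizes a functional, whereas our criterion is in general a saddle-point condition. Degenerate zero-temperature limits can fail to exist [8, 10], but the example in Theorem 5.1 is nondegenerate.

**Mirror methods and implicit bias.** Ergodic averages of monotone flows with equilibria converge weakly in Hilbert space [3], and Mirror-Prox converges in finite-dimensional convex–concave problems [18]. The analyses on spaces of measures in [4, 12] bound gaps and objective values. For linear models, mirror descent selects the Bregman projection of its initialization [9], and Theorem 4.2 is a singular analogue. A curvature-driven drift along solution manifolds is known for stochastic gradient descent [17], where it is caused by noise. The drift here is deterministic. Its proof combines a $\frac d2\log K$ bound, familiar from Bayesian redundancy [5], with an integration by parts of Cramér–Rao type.

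**Organization of the paper.** Section 2 fixes the setting. Section 3 treats Mirror-Prox, Section 4 treats the Tikhonov penalty, and Section 5 gives examples. Proofs are in the appendices.

**Notation.** We write $\Omega^\circ$ for the interior of $\Omega$, $D_\Omega$ for its diameter, $\Rightarrow$ for weak convergence, and $\mathcal H^j$ for Hausdorff measure. The space $\mathcal X:=C(\Omega)\cap C^2(\Omega^\circ)$ carries uniform convergence on $\Omega$ together with $C^2$ convergence on compact subsets of $\Omega^\circ$.

For positive semidefinite matrices $A,B$, set
$$\operatorname{tr}(A^{-1}B):=\sup_{\delta>0}\operatorname{tr}\big((A+\delta I)^{-1}B\big).$$
Let $\det_cA$ be the product of the $c$ largest eigenvalues of $A$, with $\det_0A=1$.

For a probability measure $\eta$ and a finite measure $\sigma$, relative entropy satisfies the Donsker–Varadhan formula
$$D_{\rm KL}(\eta\|\sigma)=\sup_{\varphi\in C(\Omega)}\big\{\langle\varphi,\eta\rangle-\log\langle e^\varphi,\sigma\rangle\big\}.\tag{1.2}$$
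It is therefore jointly lower semicontinuous and at least $-\log\sigma(\Omega)$. The positive constants $C$ and $a$ may change from line to line.

## 2 Singular Equilibria and Their Curvature

**Assumption 2.1 (Standing assumption).**

1. $\Omega$ is compact and is the closure of $\Omega^\circ$. The reference measure is $\rho=r\,dx\in\mathcal P(\Omega)$, with $0<r\in\mathcal X$.
2. $J$ is Lasry–Lions monotone, $\|J(\mu,\cdot)-J(\eta,\cdot)\|_\infty\le L_mW_1(\mu,\eta)$, and $\mu\mapsto J(\mu,\cdot)$ is continuous into $\mathcal X$.
3. In (1.1), $\mu_0=\rho$ and $0<\lambda<1/(L_mD_\Omega)$.

The equilibrium set $\mathcal S$ equals the set of solutions of the Minty inequality [1, Section 3.4], so it is compact and convex. It contains every limit point of $\bar\nu_K$. Indeed, such a point satisfies the Minty inequality against measures of finite relative entropy [1, Corollary 3.1], and these are weakly dense.

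Define the excess cost and its Hessian by
$$g_\mu:=J(\mu,\cdot)-\min_\Omega J(\mu,\cdot),\qquad H_\mu:=\nabla^2g_\mu.$$
For $\mu,\eta\in\mathcal S$, monotonicity reads $\langle g_\mu,\eta\rangle+\langle g_\eta,\mu\rangle\le0$. Hence every equilibrium is carried by the compact set
$$Z:=\bigcap_{\mu\in\mathcal S}\{g_\mu=0\}.$$
We assume throughout that $Z\subset\Omega^\circ$. Then $\nabla g_\mu=0$ and $H_\mu\succeq0$ on $Z$ for every $\mu\in\mathcal S$.

**Definition 2.1.** The *curvature pairing* of $\mu,\eta\in\mathcal S$ is
$$\Gamma(\mu,\eta):=\int_Z\operatorname{tr}\big(H_\mu^{-1}H_\eta\big)\,d\mu\in[0,\infty].$$
Let $\operatorname{Ent}_K(\eta):=-\sum_I\eta(I)\log\eta(I)$, where $I$ ranges over the half-open grid cubes of side $K^{-1/2}$. The *upper information dimension* of $\eta$ is
$$\dim\eta:=\limsup_{K\to\infty}\frac{2\operatorname{Ent}_K(\eta)}{\log K}.$$

## 3 Equilibrium Selection by KL Mirror-Prox

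We first bound the cumulative excess cost of the predictors from above. A lower bound of the same logarithmic order then gives the selection law. A version with summable errors gives convergence.

### 3.1 A logarithmic estimate

Let $f_K\propto\exp\big(-\lambda\sum_{k<K}J(\nu_k,\cdot)\big)$ be the continuous density of $\mu_K$ with respect to $\rho$.

**Lemma 3.1.** *For all $\eta\in\mathcal S$ and $K\ge1$,*
$$\lambda\sum_{k<K}\Big[\langle g_\eta,\nu_k\rangle+\langle J(\nu_k,\cdot)-J(\eta,\cdot),\nu_k-\eta\rangle\Big]\le\langle\log f_K,\eta\rangle\le\frac d2\log K-\operatorname{Ent}_K(\eta)+C.$$

Both terms in the brackets are nonnegative.

### 3.2 The curvature inequality

**Theorem 3.1.** *Suppose that $\nu_k\Rightarrow\mu$, or that $J$ is affine in the measure and $\bar\nu_K\Rightarrow\mu$. Then $\mu\in\mathcal S$ and*
$$\Gamma(\mu,\eta)\le d-\dim\eta\qquad\forall\eta\in\mathcal S.\tag{3.1}$$

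The inequality involves neither $\rho$ nor $\lambda$. It rules out $\mu$ whenever some other equilibrium produces a sufficiently more curved cost on the support of $\mu$.

### 3.3 Convergence from every initialization

**Assumption 3.1 (Finitely many wells).** The cost is $J(\mu,x)=\int\kappa(x,y)\,\mu(dy)$ with $\kappa\in C^3(\mathbb R^{2d})$. The set $Z$ is finite and is the support of some equilibrium. Every $\mu\in\mathcal S$ has $\{g_\mu=0\}=Z$ and $H_\mu\succ0$ on $Z$.

Under this assumption, $\dim\eta=0$ on $\mathcal S$, the map $\Gamma(\mu,\cdot)$ is affine, and $\Gamma(\mu,\mu)=d$. Thus (3.1) is a second variational inequality, posed on the solution set of the first.

**Theorem 3.2.** *Suppose Assumption 3.1 holds and $\mu^\circ\in\mathcal S$ satisfies one of the following conditions.*

1. *$\det H_{\mu^\circ}(z)>\det H_\eta(z)$ for all $z\in Z$ and $\eta\in\mathcal S\setminus\{\mu^\circ\}$.*
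2. *$\mathcal S$ is a segment and $\mu^\circ$ is the only solution of (3.1).*

*Then $\bar\nu_K\Rightarrow\mu^\circ$ for every $\rho$ and $\lambda$ allowed by Assumption 2.1.*

If $H_\eta(z)$ does not depend on $z\in Z$, then (3.1) is the Kiefer–Wolfowitz condition [15] for maximizing $\det H_\eta$ over $\mathcal S$. Some hypothesis beyond Assumption 3.1 is needed for convergence, as Theorem 5.1 shows.

## 4 Equilibrium Selection with Infinite Relative Entropy

We now turn to the Tikhonov penalty. Let $\varepsilon_n\to0$, and let $Q_n:\Omega\to\Omega$ be measurable maps with
$$\sup_x|Q_n(x)-x|\le h_n,\qquad h_n^2/\varepsilon_n\to0.\tag{4.1}$$
Put $\rho_n:=Q_{n\#}\rho$, and let $m_n\in\mathcal P(\Omega)$ solve
$$m_n\propto e^{-J(m_n,\cdot)/\varepsilon_n}\rho_n.$$
A solution exists by Schauder's theorem. For a mesh projection $Q_n$, it is the regularized equilibrium of [1, Section 5]. The choice $Q_n=\mathrm{id}$ is also allowed.

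**Assumption 4.1 (One nondegenerate equilibrium).** There are $c\in\{0,\dots,d\}$ and $\eta_0\in\mathcal S$ such that $Z_0:=\{g_{\eta_0}=0\}$ lies in $\Omega^\circ$, $\operatorname{rank}H_{\eta_0}\ge c$ on $Z_0$, and
$$D_{\rm KL}(\eta_0\|\rho^c)<\infty,\qquad\text{where }\rho^c:=r\,\mathcal H^{d-c}|_{Z_0}.$$

For $c=d$, this asks only that one equilibrium cost have nondegenerate interior minimizers. Smaller $c$ allows manifolds of minimizers. Other equilibria may be degenerate.

Call $g\in\mathcal X$ *admissible* if $g\ge0$, its zeros lie in $\Omega^\circ$, and $\operatorname{rank}\nabla^2g\ge c$ at each zero. Define
$$\sigma_n[g]:=(2\pi\varepsilon_n)^{-c/2}e^{-g/\varepsilon_n}\rho_n,\qquad \sigma[g]:=\frac{r}{\sqrt{\det_c\nabla^2g}}\,\mathcal H^{d-c}|_{\{g=0\}},$$
the first for any $g\in\mathcal X$ and the second for admissible $g$. Part 1 of the next lemma is a version of Hwang's theorem [14]. Part 2 allows the energy to vary with $n$, with no rate of convergence.

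**Lemma 4.1.** *Let $g$ be admissible and assume (4.1).*

1. *$\sigma[g]$ is finite and $\sigma_n[g]\Rightarrow\sigma[g]$.*
2. *Let $u_n\to u$ in $\mathcal X$, with $\nabla^2u\preceq\nabla^2g$ on $\{g=0\}$. Let $F_n:=e^{-u_n/\varepsilon_n}/\langle e^{-u_n/\varepsilon_n},\rho_n\rangle$, and suppose $F_n\rho_n\Rightarrow m$. If $D_{\rm KL}(\eta\|\sigma[g])<\infty$, then*
$$\limsup_n\Big[\langle\log F_n,\eta\rangle+\frac c2\log(2\pi\varepsilon_n)\Big]\le D_{\rm KL}(\eta\|\sigma[g])-D_{\rm KL}(\eta\|m).$$

Let $\mathcal S_c:=\{\mu\in\mathcal S:D_{\rm KL}(\mu\|\rho^c)<\infty\}$. For $\mu\in\mathcal S_c$ and $\eta\in\mathcal S$, set
$$G(\mu,\eta):=D_{\rm KL}(\mu\|\rho^c)+\frac12\int\log{\det}_cH_\eta\,d\mu\in[-\infty,\infty).$$
When $g_\eta$ is admissible, this is the entropy of $\mu$ relative to $\sigma[g_\eta]$.

**Theorem 4.1.** *Suppose Assumption 4.1 holds. There is exactly one $\mu^\dagger\in\mathcal S_c$ such that*
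$$G(\mu^\dagger,\eta)\le G(\eta,\mu^\dagger)\qquad\forall\eta\in\mathcal S_c.\tag{4.2}$$
*Under (4.1), $m_n\Rightarrow\mu^\dagger$.*

Two equilibria are thus compared by measuring each against the Laplace measure of the other. The limit is the optimal strategy in the symmetric zero-sum game with loss $G(\mu,\eta)-G(\eta,\mu)$. For $c=0$, (4.2) reduces to the minimum-entropy rule of [1].

**Remark 4.1.** For Lipschitz costs, [1] assumes $h/\varepsilon\to0$ and a second balance condition. In the present smooth setting (4.1) suffices, and it cannot be relaxed to $h^2=O(\varepsilon)$. Take $J=(x^2-1)^2$ on $[-2,2]$, uniform $\rho$, nearest-point projection onto $(1+h\mathbb Z)\cap\Omega$, and $\varepsilon=h^2$. Along $2/h\in\mathbb Z$, the two wells receive equal limiting masses. Along $2/h\in\mathbb Z+\frac12$, their ratio is $\sum_je^{-4j^2}\big/\sum_je^{-4(j+1/2)^2}\ne1$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds and $J(\mu,x)=V(x)+\int\kappa(x,y)\,\mu(dy)$, with $\kappa$ continuous and symmetric. Then all equilibria have the same excess cost $g$, and*
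$$\bar\nu_K\Rightarrow\mu^\dagger=\operatorname*{arg\,min}_{\mu\in\mathcal S}D_{\rm KL}(\mu\|\sigma[g]).$$

## 5 Examples

Both examples are one-dimensional and have the form
$$J(\mu,x)=\int\big[\ell(x)b(x,y)-\ell(y)b(y,x)\big]\,\mu(dy),\tag{5.1}$$
where $b\ge1$, and $\ell\ge0$ has finitely many zeros, all interior and nondegenerate. The kernel is antisymmetric, so $J$ is monotone. If $\mu$ is carried by $\{\ell=0\}$, then $J(\mu,x)=\ell(x)\int b(x,y)\,\mu(dy)$. Hence
$$Z=\{\ell=0\},\qquad\mathcal S=\mathcal P(Z),\qquad H_\mu(z)=\ell''(z)\int b(z,y)\,\mu(dy).$$
Assumptions 3.1 and 4.1 hold, with $c=1$.

### 5.1 Double-Well Example

Take $\Omega=[-2,2]$, $\ell(x)=(x^2-1)^2$, and $b(x,y)=5-xy$. Identify an equilibrium with its mean $m\in[-1,1]$. Then $H_m(\pm1)=8(5\mp m)$ and
$$\Gamma(m,m')=1-(m'-m)\frac{6m}{25-m^2}.$$
The only solution of (3.1) is $m=0$. By Theorem 3.2,
$$\bar\nu_K\Rightarrow\tfrac12\delta_{-1}+\tfrac12\delta_1,$$
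however unequal the initial masses near the two wells are.

The Tikhonov limit $m$ minimizes $m'\mapsto G(m',m)-G(m,m')$. It is interior because entropy has infinite slope at the endpoints. The first-order condition is
$$\log\frac{r(1)}{r(-1)}=\log\frac{1+m}{1-m}+\frac12\log\frac{5-m}{5+m}+\frac{6m}{25-m^2}.$$
The last term is absent from Laplace's formula for the frozen equilibrium cost. As $r$ varies, this limit ranges over all of $(-1,1)$. It agrees with the Mirror-Prox limit only when $r(1)=r(-1)$.

### 5.2 Six-Well Example

Take $\Omega=[0,2\pi]$, $\ell(x)=1+\cos6x$, and $b(x,y)=2+\cos(x-y+\pi/4)$.

**Theorem 5.1.** *There is an absolute constant $R$ with the following property. Let $r\propto\exp(w_0\cos x+\varphi(x))$, where $w_0\ge R$, $\varphi\in\mathcal X$, and $|\varphi|\le1$. For every stepsize allowed by Assumption 2.1, each of the six measures $\delta_z$, $z\in Z$, is a limit point of $(\bar\nu_K)$.*

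The proof shows that the favored well rotates through an angle of order $\log\log K$ during the first $K$ steps. Changing variables by the distribution function of $\rho$, with $\varphi=0$, gives a real-analytic game on $[0,1]$ with the same behavior from the uniform initialization, for all small stepsizes.

The Tikhonov path of this game converges by Theorem 4.1. Its comparison $G(\mu,\eta)-G(\eta,\mu)$ is not a difference of values of one functional. Summed over the six cyclically consecutive pairs of Dirac equilibria, it equals
$$3\log\frac{2+\cos(\pi/12)}{2+\cos(7\pi/12)}\ne0.$$

## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

If $D_{\rm KL}(\eta\|\rho)<\infty$, the one-step estimate [1, Lemma 3.2] gives
$$\lambda\langle J(\nu_k,\cdot),\nu_k-\eta\rangle\le D_{\rm KL}(\eta\|\mu_k)-D_{\rm KL}(\eta\|\mu_{k+1})=\langle\log f_{k+1}-\log f_k,\eta\rangle.$$
The outer expressions are weakly continuous in $\eta$, so the inequality between them holds for every $\eta\in\mathcal P(\Omega)$. Summing in $k$ gives the first inequality, since $\langle g_\eta,\eta\rangle=0$ for $\eta\in\mathcal S$.

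For the second inequality we may take $K$ large. On a fixed neighborhood of $Z$, we have $|\nabla^2\log f_K|\le CK$. For $z$ in a smaller neighborhood, the mean of $\log f_K$ over $B(z,K^{-1/2})$ is therefore at least $\log f_K(z)-C$. By Jensen's inequality,
$$f_K(z)\le CK^{d/2}\mu_K\big(B(z,K^{-1/2})\big).\tag{A.1}$$
If $z$ lies in the grid cube $I$, this ball lies in the concentric cube $3I$. Since $\sum_I\mu_K(3I)\le3^d$, Jensen's inequality also gives
$$\sum_I\eta(I)\log\mu_K(3I)\le-\operatorname{Ent}_K(\eta)+d\log3.$$
Integrating the logarithm of (A.1) against $\eta$ completes the proof. ∎

### A.2 Proof of Theorem 3.1

In both cases $\bar\nu_K\Rightarrow\mu$, so $\mu\in\mathcal S$. For $k\ge1$, the Lebesgue density of $\nu_k$ is proportional to $e^{-\lambda ku_k}$, where
$$u_k:=\frac1k\Big(\sum_{j<k}J(\nu_j,\cdot)+J(\mu_k,\cdot)\Big)-\frac{\log r}{\lambda k}.\tag{A.2}$$
The range of $J$ is compact in $\mathcal X$. Hence either hypothesis gives $u_k\to J(\mu,\cdot)$ in $\mathcal X$.

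Fix $\eta\in\mathcal S$ and $\delta>0$, and put $A:=(H_\mu+\delta I)^{-1}$ on $Z$. Note that $AH_\mu A\preceq A$. By approximating $A$ and $H_\eta$ uniformly on $Z$, we find smooth symmetric matrix fields $P_0$ and $M$ such that, on $Z$,
$$M\succ H_\eta,\qquad \operatorname{tr}(P_0H_\eta)-\tfrac12\operatorname{tr}(P_0MP_0H_\mu)\ge\tfrac12\operatorname{tr}(AH_\eta)-\delta.\tag{A.3}$$
By Taylor's theorem, there is $a>0$ such that, whenever $\operatorname{dist}(x,Z)\le a$ and $|v|\le a$, we have $x+v\in\Omega^\circ$ and
$$0\le g_\eta(x+v)\le g_\eta(x)+\nabla g_\eta(x)\cdot v+\tfrac12v^\top M(x)v.$$

Let $P:=\chi P_0$, where the smooth cutoff $\chi\in[0,1]$ equals one near $Z$. Since $\nabla g_\mu=0$ on $Z$, we can support $\chi$ where $\operatorname{dist}(\cdot,Z)\le a$ and $|P_0\nabla g_\mu|\le a/2$. For large $k$, we may then take $v=-P\nabla u_k$. This gives, on all of $\Omega^\circ$,
$$g_\eta\ge X_k\cdot\nabla u_k,\qquad X_k:=P\nabla g_\eta-\tfrac12PMP\nabla u_k.$$
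The field $X_k$ is $C^1$ with compact support in $\Omega^\circ$. Integration by parts yields
$$\lambda k\langle g_\eta,\nu_k\rangle\ge\langle\operatorname{div}X_k,\nu_k\rangle=\langle\Psi,\nu_k\rangle+o(1),$$
where $\Psi:=\operatorname{div}\big(P\nabla g_\eta-\tfrac12PMP\nabla g_\mu\big)\in C(\Omega)$. Both gradients vanish on $Z$, so there $\Psi$ equals the left side of the second inequality in (A.3).

The bounded sequence $\langle\Psi,\nu_k\rangle$ has Cesàro limit $\langle\Psi,\mu\rangle$. Summation by parts gives
$$\lambda\sum_{k<K}\langle g_\eta,\nu_k\rangle\ge\big(\langle\Psi,\mu\rangle+o(1)\big)\log K.$$
Comparing with Lemma 3.1, we obtain
$$\int\operatorname{tr}(AH_\eta)\,d\mu-2\delta\le d-\dim\eta.$$
Let $\delta\downarrow0$ and use monotone convergence. ∎

### A.3 Proof of Theorem 3.2

*Step 1: the equilibrium set is a polytope.* Let $\Pi$ be the set of $p\in\mathcal P(Z)$ such that $J(p,\cdot)$ takes a single value on $Z$ and has zero gradient there. These conditions are linear in $p$, and $\mathcal S\subset\Pi$.

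Suppose $p\in\Pi$ is close to an equilibrium. Then $J(p,\cdot)$ is strictly convex on small balls around the points of $Z$, and outside them it exceeds its value on $Z$. Thus $p\in\mathcal S$. So $\mathcal S$ is open and closed in the convex set $\Pi$, and $\mathcal S=\Pi$. By compactness, $g_\pi\ge a\operatorname{dist}(\cdot,Z)^2$ uniformly in $\pi\in\mathcal S$.

*Step 2: distance to the equilibrium set.* Let $p_k$ and $q_k$ be the images of $\nu_k$ and $\bar\nu_k$ under a nearest-point map onto $Z$. Let $\pi_k$ be the Euclidean projection of $q_k$ onto $\mathcal S\subset\mathbb R^Z$. Then
$$p_k-q_k=(k+1)(q_{k+1}-q_k),\qquad|\pi_{k+1}-\pi_k|\le C/k.\tag{A.4}$$
Put $e_k:=\sqrt{\log k/k}$. Lemma 3.1 and quadratic growth give $W_1(\bar\nu_k,q_k)=O(e_k)$.

Since $J$ is affine, $f_k=(\max f_k)\exp(-\lambda kg_{\bar\nu_k})$. Limit points of $\bar\nu_k$ lie in $\mathcal S$, so the maximum is attained near $Z$ for large $k$. By (A.1), $\max f_k\le Ck^{d/2}$.

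Let $\eta$ be an equilibrium with support $Z$. Lemma 3.1 gives $\langle\log f_k,\eta\rangle\ge0$, so $g_{\bar\nu_k}=O(e_k^2)$ on $Z$. This function is nonnegative with bounded Hessian, so its gradient is $O(e_k)$ on $Z$.

The map $\mu\mapsto J(\mu,\cdot)$ is Lipschitz from $W_1$ to $C^2$. Hence $q_k$ satisfies the equations defining $\Pi$ up to $O(e_k)$. Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by a constant times the constraint violation. It gives
$$|q_k-\pi_k|+W_1(\bar\nu_k,\pi_k)=O(e_k).\tag{A.5}$$

*Step 3: a lower bound with summable error.* By (A.2) and (A.5), $u_k=J(\pi_k,\cdot)+O(e_k)$, uniformly on $\Omega$ and in $C^2$ near $Z$. On a fixed ball around each $z\in Z$,
$$u_k(z+y)-u_k(z)\ge a|y|^2-Ce_k|y|.$$
Outside these balls, $u_k-u_k(z)$ is bounded below by a positive constant. The density of $\nu_k$ at $z$ is $O(k^d)$, since it is comparable to its values on $B(z,1/k)$. Thus the mass outside the balls $B_z:=B(z,k^{-2/5})$ is $O(k^de^{-ak^{1/5}})$.

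On $B_z$,
$$ku_k(z+y)=k\Big[u_k(z)+\nabla u_k(z)\cdot y+\tfrac12y^\top H_{\pi_k}(z)y\Big]+O(k^{-1/5}).$$
So the conditional density of $\nu_k$ on $B_z$ agrees, up to a factor $1+O(k^{-1/5})$, with a Gaussian density of covariance $(\lambda kH_{\pi_k}(z))^{-1}$ and mean $z+O(e_k)$. The tail of this Gaussian outside $B_z$ is smaller than every power of $1/k$. Also, on $B_z$,
$$g_{\mu^\circ}(z+y)=\big(\tfrac12+O(k^{-2/5})\big)\,y^\top H_{\mu^\circ}(z)y.$$

Define $\tau(\pi)(z):=\operatorname{tr}\big(H_\pi(z)^{-1}H_{\mu^\circ}(z)\big)$, which is Lipschitz in $\pi\in\mathcal S$. Dropping the nonnegative contribution of the Gaussian mean gives
$$\lambda k\langle g_{\mu^\circ},\nu_k\rangle\ge\tfrac12\langle\tau(\pi_k),p_k\rangle-Ck^{-1/5}.$$
By Lemma 3.1,
$$\sum_{1\le k<K}\frac{\langle\tau(\pi_k),p_k\rangle-d}{k}\le C\qquad\forall K.\tag{A.6}$$

*Step 4: conclusion.* We show that $\sum_k\omega(\pi_k)/k<\infty$ for a continuous function $\omega\ge0$ on $\mathcal S$ that vanishes only at $\mu^\circ$.

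Under condition 1, take $\omega(\pi):=\min_z\tau(\pi)(z)-d$. The arithmetic–geometric mean inequality gives $\tau(\pi)\ge d(\det H_{\mu^\circ}/\det H_\pi)^{1/d}$, and (A.6) applies.

Under condition 2, take $\omega(\pi):=\langle\tau(\pi),\pi\rangle-d=\Gamma(\pi,\mu^\circ)-d$. Parametrize $\mathcal S$ affinely by $s\in[0,1]$, with $\mu^\circ$ at $s^\circ$. Then $\Gamma(s,s')=d+(s'-s)\gamma(s)$ for a continuous $\gamma$. The solutions of (3.1) are the zeros of $\gamma$, the point $0$ if $\gamma(0)\le0$, and the point $1$ if $\gamma(1)\ge0$. Uniqueness forces $\gamma>0$ on $[0,s^\circ)$ and $\gamma<0$ on $(s^\circ,1]$. Thus $\omega$ has the required sign.

It remains, in this case, to replace $p_k$ by $\pi_k$ in (A.6). Write $v_k:=q_k-\pi_k$. By (A.4) and (A.5),
$$\frac{\langle\tau(\pi_k),p_k-\pi_k\rangle}{k}=\langle\tau(\pi_k),\pi_{k+1}-\pi_k\rangle+\langle\tau(\pi_k),v_{k+1}-v_k\rangle+O(e_k/k).$$
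Because $\mathcal S$ is a segment, the form $\langle\tau(\pi),d\pi\rangle$ has a primitive $T$. The first term on the right is $T(\pi_{k+1})-T(\pi_k)+O(k^{-2})$. Summation by parts turns the second into bounded boundary terms and a series with terms $O(e_k/k)$. All partial sums are therefore bounded, as required.

Finally, suppose $|\pi_k-\mu^\circ|\ge2\delta>0$ for infinitely many $k$. For each such $k$, (A.4) gives $|\pi_j-\mu^\circ|\ge\delta$ when $k\le j\le(1+\delta/C)k$. Each of these blocks contributes at least a fixed positive amount to $\sum_j\omega(\pi_j)/j$, a contradiction. Hence $\pi_k\to\mu^\circ$, and (A.5) finishes the proof. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 4.1

*Step 1: local coordinates.* Near a zero of $g$, choose orthogonal coordinates $(s,y)\in\mathbb R^{d-c}\times\mathbb R^c$ and a small box on which $\nabla^2_{yy}g$ is uniformly positive definite. If $c=0$ or $c=d$, one group of variables is absent. By the implicit function theorem, we may assume that $\{\nabla_yg=0\}$ is a $C^1$ graph $z_s=(s,\phi(s))$ over the base of the box. The zeros of $g$ in the box are the points $z_s$ with $s\in E:=\{s:g(z_s)=0\}$. Put $B_s:=\nabla^2_{yy}g(z_s)$.

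The $C^1$ map $s\mapsto\nabla g(z_s)$ vanishes on $E$, so its derivative vanishes almost everywhere on $E$. At such points, $\nabla^2g=N^\top B_sN$ with $N=(-D\phi,\ I)$. Therefore
$${\det}_c\nabla^2g=\det B_s\cdot\det(I+D\phi^\top D\phi).$$
For continuous $\psi$ supported in the box, the area formula gives
$$\langle\psi,\sigma[g]\rangle=\int_E\frac{(\psi r)(z_s)}{\sqrt{\det B_s}}\,ds.\tag{B.1}$$
Finitely many boxes cover $\{g=0\}$, so $\sigma[g]$ is finite.

*Step 2: proof of part 1.* The mass of $\sigma_n[g]$ away from $\{g=0\}$ is exponentially small. If $Q_n=\mathrm{id}$, substitute $y=\phi(s)+\sqrt{\varepsilon_n}v$ in $\langle\psi,\sigma_n[g]\rangle$. The integrand is bounded by $Ce^{-a|v|^2}$, and dominated convergence gives (B.1).

For general $Q_n$, nonnegativity of $g$ gives $|\nabla g|^2\le Cg$ near its zeros. There, for each $\delta\in(0,1)$,
$$|g\circ Q_n-g|\le\delta g+C_\delta h_n^2.$$
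The claim follows from (4.1), the case already proved, and the identity $\sigma[(1\pm\delta)g]=(1\pm\delta)^{-c/2}\sigma[g]$.

*Step 3: removing the mesh in part 2.* Fix a compact set $Y\subset\Omega^\circ$ and put $\alpha_n:=\sqrt{\varepsilon_n}\,|\nabla\log F_n|$. For $x\in Y$, a fixed fraction of the points $x'\in B(x,\sqrt{\varepsilon_n})$ satisfy $\nabla\log F_n(x)\cdot(x'-x)\ge\alpha_n(x)/2$. Since $|\nabla^2\log F_n|\le C/\varepsilon_n$ near $Y$, for large $n$ these points satisfy
$$\log F_n(Q_nx')\ge\log F_n(x)+\alpha_n(x)/4-C.$$
Exponentiating, averaging in $x'$, and integrating in $x$ gives
$$\int_YF_ne^{\alpha_n/4}\,dx\le C\langle F_n\circ Q_n,\rho\rangle=C.\tag{B.2}$$
On $Y$, we also have $|\log F_n\circ Q_n-\log F_n|\le o(1)(1+\alpha_n)$. Hence $|F_n\circ Q_n-F_n|\le o(1)F_ne^{\alpha_n/4}$. It follows that
$$\langle\psi F_n,\rho\rangle\to\langle\psi,m\rangle\qquad\forall\psi\in C_c(\Omega^\circ).\tag{B.3}$$

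*Step 4: proof of part 2.* Let $\psi\ge0$ be continuous and supported in a box, and fix $R>0$. The arithmetic–geometric mean inequality cancels the linear term in Taylor's formula and gives
$$\frac12\sum_\pm F_n\big(s,\phi(s)\pm\sqrt{\varepsilon_n}v\big)\ge F_n(z_s)\exp\big(-\tfrac12v^\top B_sv-o(1)\big).$$
This holds uniformly for $|v|\le R$ and $s\in E$ with $z_s\in\operatorname{supp}\psi$.

Multiply by $\varepsilon_n^{c/2}(\psi r)(z_s)$ and integrate in $s$ and $v$. By (B.2) and uniform continuity of $\psi r$, the left side is at most $\langle\psi F_n,\rho\rangle+o(1)$. Use (B.1) and (B.3), and then let $R\to\infty$:
$$\limsup_n\,(2\pi\varepsilon_n)^{c/2}\langle\psi F_n,\sigma[g]\rangle\le\langle\psi,m\rangle.$$
A partition of unity extends this to all nonnegative $\psi\in C(\Omega)$.

For $\varphi\in C(\Omega)$, formula (1.2) gives
$$\langle\log F_n+\varphi,\eta\rangle\le D_{\rm KL}(\eta\|\sigma[g])+\log\langle e^\varphi F_n,\sigma[g]\rangle.$$
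The upper limit in the lemma is therefore at most
$$D_{\rm KL}(\eta\|\sigma[g])-\langle\varphi,\eta\rangle+\log\langle e^\varphi,m\rangle.$$
Optimize over $\varphi$, using (1.2) again. ∎

### B.2 Proof of Theorem 4.1

Pass to a subsequence along which $m_n\Rightarrow\mu$. The costs converge uniformly, and $\liminf_n\rho_n(g_\mu<\delta)>0$ for each $\delta>0$. Hence $m_n(g_\mu>3\delta)\to0$, so $\mu\in\mathcal S$.

Write $m_n=F_n\rho_n$, with $F_n\propto e^{-J(m_n,\cdot)/\varepsilon_n}$ on all of $\Omega$. For $\eta\in\mathcal S_c$, monotonicity reads $\langle-\varepsilon_n\log F_n-g_\eta,m_n-\eta\rangle\ge0$. Equivalently,
$$D_{\rm KL}(m_n\|\sigma_n[g_\eta])\le\langle\log F_n,\eta\rangle+\frac c2\log(2\pi\varepsilon_n).$$

Put $g_0:=g_{\eta_0}$. For $\delta>0$, the function $g_\mu+\delta g_0$ is admissible, and its Hessian dominates $H_\mu$ on its zero set. By monotone convergence, $D_{\rm KL}(\eta\|\sigma[g_\mu+\delta g_0])$ decreases to $G(\eta,\mu)$ as $\delta\downarrow0$. Lemma 4.1(2) thus gives
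$$\limsup_nD_{\rm KL}(m_n\|\sigma_n[g_\eta])\le G(\eta,\mu)-D_{\rm KL}(\eta\|\mu).\tag{B.4}$$

Next,
$$D_{\rm KL}(m_n\|\sigma_n[g_0])=D_{\rm KL}(m_n\|\sigma_n[g_0/2])+\frac{\langle g_0,m_n\rangle}{2\varepsilon_n}.$$
The left side is bounded above by (B.4) with $\eta=\eta_0$. The first term on the right is bounded below by Lemma 4.1(1). Hence $\langle g_0,m_n\rangle\le C\varepsilon_n$.

Replacing $g_\eta$ by the admissible function $g_\eta+\delta g_0$ therefore increases the left side of (B.4) by at most $C\delta$. By Lemma 4.1(1) and lower semicontinuity,
$$D_{\rm KL}(\mu\|\sigma[g_\eta+\delta g_0])\le G(\eta,\mu)-D_{\rm KL}(\eta\|\mu)+C\delta.$$
The left side exceeds $-\infty$ and the right side is less than $+\infty$. It follows that $\mu\in\mathcal S_c$, and that $G(\eta,\mu)$ and $D_{\rm KL}(\eta\|\mu)$ are finite. The left side is at least $G(\mu,\eta)$, so
$$G(\mu,\eta)+D_{\rm KL}(\eta\|\mu)\le G(\eta,\mu)\qquad\forall\eta\in\mathcal S_c.\tag{B.5}$$
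In particular, $\mu$ satisfies (4.2).

If $\eta$ also satisfies (4.2), then $G(\eta,\mu)\le G(\mu,\eta)$. Since $G(\eta,\mu)$ is finite, (B.5) forces $\eta=\mu$. This proves uniqueness, and hence convergence of the whole sequence. ∎

### B.3 Proof of Theorem 4.2

On signed measures of total mass zero, $(\xi,\xi'):=\iint\kappa\,d\xi\,d\xi'$ is positive semidefinite by monotonicity. Denote its seminorm by $\|\cdot\|$. Any two equilibria are at distance zero, because both are carried by $Z$. By Cauchy–Schwarz their costs differ by a constant, so they share one excess cost $g$. Consequently
$$\mathcal S=\{\eta\in\mathcal P(Z):\|\eta-\mu^\dagger\|=0\}.$$
With $\sigma:=\sigma[g]$, condition (4.2) says that $\mu^\dagger$ minimizes $D_{\rm KL}(\cdot\|\sigma)$ on $\mathcal S$. Call the minimum $D^\dagger$.

Use Lemma 4.1 with $\varepsilon_k:=1/(\lambda(k+1))$ and $Q_k=\mathrm{id}$. Set
$$\xi_k:=\lambda\sum_{j<k}(\nu_j-\mu^\dagger),\qquad\zeta_k:=\xi_k+\lambda(\mu_k-\mu^\dagger),$$
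$$\Lambda_k(\xi):=\log\int e^{-(\xi,\delta_x-\mu^\dagger)}\,\sigma_k[g](dx).$$
Then $\Lambda_k(\xi)\to\Lambda(\xi)$, where $\Lambda$ is defined in the same way from $\sigma$. The density of $\nu_k$ with respect to $\rho$ is
$$F_k(x)=(2\pi\varepsilon_k)^{-c/2}\exp\Big(-\frac{g(x)}{\varepsilon_k}-(\zeta_k,\delta_x-\mu^\dagger)-\Lambda_k(\zeta_k)\Big).$$
In particular, $\langle\log F_k,\mu^\dagger\rangle+\frac c2\log(2\pi\varepsilon_k)=-\Lambda_k(\zeta_k)$.

*Lower bound.* Up to a constant, $-\varepsilon_k\log F_k$ equals $(kg_{\bar\nu_k}+g_{\mu_k})/(k+1)$. This tends to $g$ in $\mathcal X$, since limit points of $\bar\nu_k$ lie in $\mathcal S$. Apply Lemma 4.1(2) with $\eta=\mu^\dagger$ along weakly convergent subsequences of $(\nu_k)$. Together with Pinsker's inequality, it gives
$$\Lambda_k(\zeta_k)\ge-D^\dagger+aW_1(\nu_k,\mu^\dagger)^2-o(1).\tag{B.6}$$

*Upper bound.* For fixed $\xi$, convexity of $\Lambda_k$ gives
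$$\Lambda_k(\zeta_k)-\Lambda_k(\xi)\le(\xi-\zeta_k,\nu_k-\mu^\dagger)\le\frac{\|\xi_k-\xi\|^2-\|\xi_{k+1}-\xi\|^2}{2\lambda}+C\|\nu_k-\mu^\dagger\|.$$
By Lemma 3.1, $\sum_{k<K}\|\nu_k-\mu^\dagger\|^2=O(\log K)$. Therefore
$$\limsup_K\frac1K\sum_{k<K}\Lambda_k(\zeta_k)\le\inf_\xi\Lambda(\xi).\tag{B.7}$$

For $n\ge1$, let $\eta_n$ minimize $D_{\rm KL}(\eta\|\sigma)+\frac n2\|\eta-\mu^\dagger\|^2$, and put $\xi^n:=n(\eta_n-\mu^\dagger)$. By convexity, $\eta_n$ also minimizes $D_{\rm KL}(\eta\|\sigma)+(\xi^n,\eta-\mu^\dagger)$, whose minimum is $-\Lambda(\xi^n)$. Hence $\Lambda(\xi^n)\le-D_{\rm KL}(\eta_n\|\sigma)$.

Each $\eta_n$ is carried by $Z$, and $\|\eta_n-\mu^\dagger\|^2=O(1/n)$. So all limit points lie in $\mathcal S$, and lower semicontinuity gives $\inf\Lambda\le-D^\dagger$. Combining (B.6) and (B.7), we obtain
$$\frac1K\sum_{k<K}W_1(\nu_k,\mu^\dagger)^2\to0.$$
Convexity of $W_1$ completes the proof. ∎

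## C Proof of Theorem 5.1

For $z\in Z$ we have $J(\delta_z,z)=0$ and $J(\delta_0,z)\le-2$. Thus $L_mD_\Omega\ge2$ and $\lambda<1$. Up to a constant in $x$,
$$-J(\mu,x)=-\ell(x)\int b(x,y)\,\mu(dy)+\operatorname{Re}\big(M(\mu)e^{-ix}\big),$$
where
$$M(\mu):=e^{i\pi/4}\int\ell(y)e^{iy}\,\mu(dy).$$

Starting from the given $w_0$, define $w_{k+1}:=w_k+\lambda M(\nu_k)\in\mathbb C$. Write $w_k=|w_k|e^{i\theta_k}$ and $t_k:=\lambda(k+1)$. Since $1\le b\le3$ and $|M|\le2$, the density of $\nu_k$ is proportional to a function $\Phi_k$ with
$$e^{-3-3t_k\ell(x)}\le\Phi_k(x)\,e^{-|w_k|\cos(x-\theta_k)}\le e^{3-t_k\ell(x)}.\tag{C.1}$$
Identify the endpoints of $\Omega$. Every arc $I$ of length $\pi/3$ is a full period of $\ell$, so, with absolute constants,
$$\int_I\ell^je^{-t\ell}\,dx\asymp(1+t)^{-j-1/2}\qquad(j=0,1,\ t\ge0).\tag{C.2}$$

*Step 1: $w_k$ spirals outward.* Put $\alpha_k:=\lambda\langle\ell,\nu_k\rangle\le2$. Apply (C.1) and (C.2) to the arc $|x-\theta_k|\le\pi/6$ and to the complement of the arc $|x-\theta_k|\le\pi/5$. The fraction of the measure $\ell\nu_k$ on the latter set is at most
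$$C\exp\big(-|w_k|(\cos\tfrac\pi6-\cos\tfrac\pi5)\big).$$
Choose an absolute constant $R\ge2$ so that this is at most $1/50$ whenever $|w_k|\ge R$.

For $|y-\theta_k|\le\pi/5$, the real and imaginary parts of $e^{i(y-\theta_k+\pi/4)}$ are at least $\sin(\pi/20)>0.15$. Hence, if $|w_k|\ge R$, both parts of $\lambda e^{-i\theta_k}M(\nu_k)$ lie in $[\alpha_k/10,\alpha_k]$. By induction, $|w_k|\ge R$ for all $k$, and the arguments can be chosen so that
$$|w_{k+1}|-|w_k|\asymp\alpha_k,\qquad\theta_{k+1}-\theta_k\asymp\alpha_k/|w_k|.\tag{C.3}$$

*Step 2: the speed.* Every equilibrium $\eta$ has $g_\eta\ge\ell$. Lemma 3.1 and (C.3) therefore give $|w_k|=O(\log k)$.

On the cell $I_z:=[z-\pi/6,z+\pi/6]$ we have $\ell(x)\ge a(x-z)^2$. Hence
$$|w_k|\,\big|\cos(x-\theta_k)-\cos(z-\theta_k)\big|\le\tfrac12t_k\ell(x)+C|w_k|^2/t_k,$$
and the last term tends to zero. By (C.1) and (C.2), for large $k$,
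$$\int_{I_z}\ell^j\Phi_k\,dx\asymp t_k^{-j-1/2}e^{|w_k|\cos(z-\theta_k)}\qquad(j=0,1).\tag{C.4}$$
Thus $\alpha_k\asymp1/k$, and (C.3) yields
$$|w_k|\asymp\log k,\qquad\theta_{k+1}-\theta_k\asymp\frac1{k\log k}.$$

*Step 3: the averages.* The angle $\theta_k$ increases to infinity with vanishing increments. Given $z\in Z$, choose $K_n\to\infty$ such that $\theta_{K_n}\to z$ modulo $2\pi$. Uniformly for $K_n/\log K_n\le k\le K_n$,
$$|\theta_k-\theta_{K_n}|=O\Big(\frac{\log\log K_n}{\log K_n}\Big)\to0.$$
Since $|w_k|\to\infty$, (C.4) shows that $\nu_k(I_z)\to1$ and $\langle\ell,\nu_k\rangle\to0$ uniformly in this range. Hence $W_1(\nu_k,\delta_z)\to0$ uniformly in this range. The earlier indices have vanishing weight in the average, so $\bar\nu_{K_n}\Rightarrow\delta_z$. ∎
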